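# Recovering Binary Neural Networks from One or Two Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-bit networks compress a Binary Neural Network (BNN) by drawing all of its $K\times K$ kernels from a small sub-codebook. We ask how small the sub-codebook can be if every BNN must remain exactly computable, and call such a sub-codebook *complete*. Spanning the kernel space takes $K^2$ codewords. We show that one codeword almost always suffices: for all but a $\Theta(1/K)$ fraction of the binary kernels of odd size $K$, networks using only that kernel reproduce every BNN. With probability $1-O(1/K)$ they need only boundedly many extra layers. With shortcuts, the exceptional fraction is asymptotic to $(24+4\sqrt3)/(\sqrt\pi K)$. The common size $3\times3$ is an exception. No single codeword is complete, and with shortcuts the minimum is exactly two. The positive results rest on a test at roots of unity and on the ability of sign activations to reduce modulo a prime.

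## 1. Introduction

Binary weights make convolutional networks cheap to store and run. Sub-bit networks go further by restricting all kernels to $n$ of the $2^{K^2}$ binary codewords, so that a kernel costs $\log_2 n$ bits. Wang et al. [1] learn such a sub-codebook with a method named Sparks. They share it across layers and report good accuracy down to $n=16$ for $K=3$. They also observe that deeper or wider models can win back the accuracy lost to compression.

It is not clear that depth and width can always do so. If all codewords are mirror-symmetric, for example, no network built from them can tell left from right. This suggests a question: **which sub-codebooks lose no expressive power, and how small can they be?**

We give a sufficient test for completeness in §3.2. It asks that the codewords detect and distinguish certain waves whose entries are roots of unity. A sub-codebook that passes reproduces every BNN of depth $L$ at depth $L+c$, where $c$ depends only on the sub-codebook. §3.3 explains the mechanism and §3.4 bounds the cost.

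For $3\times3$ kernels with shortcuts, two codewords suffice and one does not (§4.1). Under the selection rules of Sparks, the smallest power-of-two size that permits completeness is $n=8$, or 0.33 bit per weight. For large $K$, a single random codeword is complete with high probability, even without shortcuts (§4.2). Every kernel in the network is then the same.

The last result has no linear explanation. Polynomials in one kernel form an algebra of transcendence degree one, which cannot contain both a horizontal and a vertical shift. The activations have to produce the shifts.

## 2. Related Work

**Sub-bit networks and fixed filters.** SNN [2] and Sparks [1] choose sub-codebooks by training and evaluate them empirically. Gavrikov and Keuper [3] explain the success of frozen random filters by linear recombination, which needs $K^2$ filters to reach every kernel. Composing shifts as in [4] lowers the count to four when shortcuts are present: take a codeword and three suitable single-entry flips of it. We know of no earlier completeness result for one or two codewords.

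**Universality.** Universality theorems are known for quantized networks [5, 6] and for convolutional networks with freely chosen filters [7]. Pacini et al. [8] study universality of equivariant networks relative to the inputs they can separate. For a frozen sub-codebook, separation is the main difficulty.

**Cayley graphs and tilings.** Our networks perform a weighted form of colour refinement, and Property 1 adapts an encoding from graph networks [9]. The closest precedent is due to Verbitsky and Zhukovskii [10]; see also Kluge [11]. They use simplicity of the spectrum to show that refinement identifies all vertices of a random circulant digraph once one vertex is marked. That spectral argument needs a finite group, whereas we need one finite network for all images on $\mathbb Z^2$. Herva and Kari [13] study periodicity of stable colourings of $\mathbb Z^2$. Our $3\times3$ obstruction comes from the known fact that $\mathbb Z_3^2$ has no digraphical regular representation [12].

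Several tools are borrowed. Dilation modulo a prime goes back to Schur [14] and is standard in tiling theory [15, 16]. Greenfeld and Tao [16] reduce integer convolution equations to characters of finite order, in the spirit of Lemma 2. The last step of Lemma 3 is a standard fact about universal homeomorphisms [17]. Lemma 4 follows an approximation idea of Bombieri and Zannier [18].

## 3. Complete Sub-Codebooks

This section defines completeness, states the test, and discusses its mechanism and cost. Proofs are in the Appendix.

### 3.1. Networks over a Sub-Codebook

Let $K=2h+1\ge3$, $B_L=[-Lh,Lh]^2\cap\mathbb Z^2$ and $B=B_1$. A kernel $w\in\mathbb Z^B$ acts by $(w\star x)(v)=\sum_s w_sx(v+s)$. The full codebook is $\mathbb B=\{\pm1\}^B$. We write $J$ for the all-ones kernel and $\delta$ for the identity kernel.

For a finite set $W$ of kernels, a *$W$-layer* computes
$$y_o=\operatorname{sign}\Big(\sum_c w_{o,c}\star x_c+\vartheta_o\Big),\qquad w_{o,c}\in W,\quad \vartheta_o\in\mathbb R,$$
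with $\operatorname{sign}(0)=1$. A *$W$-network* of depth $L$ takes an input $x:\mathbb Z^2\to\{\pm1\}^C$. It applies a pointwise stem (a real affine map followed by sign), then $L$ $W$-layers of any widths, then a pointwise real affine read-out. The stem and read-out move no information between pixels.

A BNN is a $\mathbb B$-network. We call $W$ **complete** if every map computed by a BNN is also computed by a $W$-network. For a sub-codebook $U\subseteq\mathbb B$, allowing *shortcuts* means taking $W=U\cup\{\delta\}$.

By translation equivariance, a channel is determined by its value $f(x)$ at the origin. Identify $w$ with the Laurent polynomial $\sum_sw_s\mathbf X^s$, where $\mathbf X^{(i,j)}=X^iY^j$ acts by $(\mathbf X^sf)(x)=f(x(\cdot+s))$. Let $R_0$ be the algebra of real functions of $x(0)$. Let $R_{l+1}$ be the unital algebra generated by $\{wf:w\in W,\ f\in R_l\}$.

**Property 1.** *The $W$-networks of depth $L$ compute exactly the finite tuples of elements of $R_L$. For $W=\mathbb B$, the algebra $R_L$ consists of all functions of $x|_{B_L}$.*

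### 3.2. Testing Completeness at Roots of Unity

A *face* of $B$ is $B$ itself, one of its four edges, or one of its four corners. A *wave* on a face $F$ is an array
$$a_{(i,j)}=t\alpha^i\beta^j\ \text{ on }F,\qquad a=0\ \text{ off }F,$$
with $t,\alpha,\beta\in\mathbb C^*$. We call $\alpha,\beta$ its *ratios*, and set a ratio to $1$ if $F$ does not extend in that direction. A wave is *full* if $F=B$, and *cyclotomic* if $t,\alpha,\beta$ are roots of unity. Characters of $\mathbb Z^2$ are identified with full waves having $t=1$. Put $\langle w,a\rangle=\sum_sw_sa_s$ and $Wa=(\langle w,a\rangle)_{w\in W}$.

- A **blind spot** is a cyclotomic wave $a$ with $Wa=0$.
- A **collision** is a pair of distinct cyclotomic waves $a,b$, with $a$ full, such that $Wa=Wb$.

We say that $W$ **passes the test** if it has neither. Passing depends only on the span of $W$ and is preserved by adding kernels.

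**Theorem 1.** *If $W$ passes the test, then it is complete. Moreover, there is $c=c(W)$ such that every BNN of depth $L$, with any numbers of channels, is computed exactly by a $W$-network of depth $L+c$.*

The receptive field forces depth at least $L$ in general, so this is optimal up to the additive constant. There is also a partial converse.

**Property 2.** *If distinct characters $\chi,\psi$ of finite order satisfy $W\chi^k=W\psi^k$ for all $k\ge1$, then $W$ is not complete.*

### 3.3. Extracting Shifts by Modular Rounding

The activations enter through the following observation.

**Lemma 1.** *Let $R$ be a unital algebra of finitely valued functions, and let $f$ be $0/1$-valued. Let $w\equiv w'\pmod p$ be integer Laurent polynomials with $\|w'\|_1<p$. If $wf\in R$, then $w'f\in R$.*

We use it twice. First, $w^p$ is congruent to the dilate $w^{(p)}=\sum_sw_s\mathbf X^{ps}$, so networks can apply dilated codewords. Second, the test implies that certain long shifts are congruent, modulo a large prime, to polynomials in these dilates. Two different primes give shifts of coprime lengths, and these generate all shifts.

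### 3.4. Cost of the Simulation

Theorem 1 does not bound the width. With signed shortcuts, depth and width can be controlled together.

**Property 3.** *Suppose $U=-U$ and $U\cup\{\delta\}$ is complete. There is $c'=c'(U)$ such that every BNN of depth $L$ and width $C$ is computed by a $(U\cup\{\pm\delta\})$-network of depth at most $c'L$ and width at most $c'C$.*

## 4. Smallest Complete Sub-Codebooks

### 4.1. Kernels of Size $3\times3$

Sparks always keeps $\pm J$ and selects its other codewords in opposite pairs [1, Appendix B.1]. Call a sub-codebook *symmetric* if $J\in U=-U$. Consider
$$u=\begin{pmatrix}-&+&+\\+&+&+\\+&-&-\end{pmatrix},\qquad v=\begin{pmatrix}-&-&+\\+&+&-\\+&-&-\end{pmatrix},$$
with columns $i=-1,0,1$ and rows $j=1,0,-1$.

**Theorem 2.** *Let $K=3$.*

1. *For every $w\in\mathbb B$, the set $\{\pm J,\pm w,\delta\}$ is not complete.*
2. *The set $\{u,v,\delta\}$ passes the test. Hence so do the three codewords $u,\ v,\ u-2\delta$.*

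The minimum size of a complete sub-codebook is therefore as follows.

| Sub-codebook | With shortcuts | Without shortcuts |
|---|---|---|
| Unrestricted | **2** | 2 or 3 |
| Symmetric | **6** | 6 or 8 |
| Symmetric, size a power of two | **8** | **8** |

### 4.2. Random Kernels

**Theorem 3.** *Fix $n\ge1$, and let $U$ consist of $n$ independent uniform codewords. As $K\to\infty$ through odd integers:*

1. *$U$ passes the test with probability $1-O(K^{-n})$.*
2. *With shortcuts,*
$$\Pr\big[U\cup\{\delta\}\text{ is not complete}\big]=\frac{12\cdot2^n+4\cdot3^{n/2}+o(1)}{(\sqrt\pi\,K)^n}.$$

*Consequently, $U$ itself is incomplete with probability $\Theta(K^{-n})$.*

The constant comes from sixteen obstructions: six of period two, four of period three and six of period four. Twelve collisions of period six have probabilities of the same order, but the activations resolve them. In particular, passing the test is not necessary for completeness.

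## 5. Conclusion

Very small sub-codebooks can retain the full expressive power of BNNs. Two codewords are necessary and sufficient for $3\times3$ networks with shortcuts, and one generic codeword suffices for large kernels.

These results concern representation by stride-one networks away from image boundaries, and make no claim about training. We have not estimated $c$ or $c'$, which may be large. We leave open whether two $3\times3$ codewords suffice without shortcuts, and which is the least $K$ admitting a single complete codeword.

## Appendix A. Proofs

### A.1. Basic Properties

By polynomial interpolation, a unital algebra of finitely valued functions contains every function of finitely many of its elements. In particular, it is spanned by its $0/1$-valued members.

**Proof of Property 1.** By induction, every channel of layer $l$ lies in $R_l$. Conversely, we construct layers whose channels, together with $1$, span $R_l$. For the stem, use all thresholds of $\sum_c2^cx_c(0)$.

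Given such channels $f_j$ at layer $l$, list the integer-valued functions $wf_j$, $w\in W$, as $g_1,\dots,g_k$. Choose an integer $M>2\max_i\|g_i\|_\infty$. By duplicating the $f_j$ and assigning one kernel to each copy, we obtain the pre-activation $z=\sum_iM^ig_i$. It determines every $g_i$, so its thresholds and $1$ span $R_{l+1}$. The last assertion holds because $\mathbb B$ spans $\mathbb R^B$. ∎

**Proof of Property 2.** Let $\chi,\psi$ take values in the group $\mu_N$ of $N$-th roots of unity, and fix an injection $\iota:\mu_N\to\{\pm1\}^C$. We claim that on the inputs $\iota\circ\chi$ and $\iota\circ\psi$, each channel equals $G\circ\chi$ and $G\circ\psi$ for one function $G$ on $\mu_N$.

Pointwise operations preserve this form. So does convolution, because $G(\zeta)=\sum_{k=1}^Nc_k\zeta^k$ gives
$$w\star(G\circ\chi)=\sum_kc_k\langle w,\chi^k\rangle\chi^k,$$
and likewise for $\psi$. Thus the two inputs give equal outputs at the origin, although they differ on $B$. ∎

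**Proof of Property 3.** Fix a network $\mathcal G$ over $U\cup\{\delta\}$ that maps one input channel to its $K^2$ shifts. Its read-out solves a rational linear system, so after positive scaling we may take it to be integral.

Keep $2m$ copies of every channel, for a large constant $m$. Connections $\pm w$ from these copies can sum to $kw$ for any even $k$ with $|k|\le2m$, including zero. We can therefore run $C$ copies of $\mathcal G$ side by side, with pre-activations doubled and with each stem implemented by a $\pm\delta$ layer.

Any BNN pre-activation is, up to scaling, an affine combination of the resulting channels, with integer weights bounded independently of $C$. One more $\pm\delta$ layer computes its sign. Repeat this for each layer of the BNN. ∎

**Proof of Lemma 1.** The values of $w'f$ lie among $\|w'\|_1+1\le p$ consecutive integers and are congruent to those of $wf$. So $w'f$ is a function of $wf$. ∎

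### A.2. Proof of Theorem 1

Let $d=\max_{w\in W}\|w\|_1$. Call $r\ge1$ *admissible* if it is coprime to $d!$. Powers of waves are taken entrywise.

**Lemma 2.** *Let each of $a,b$ be a wave or zero, with $Wa^r=Wb^r$ for all admissible $r$. Let $\Gamma\subset\mathbb C^*$ be the group generated by their parameters. For every finite subset of $\Gamma$, there is a homomorphism $\theta$ from $\Gamma$ to the roots of unity that is injective on this subset and satisfies $W\theta(a)=W\theta(b)$. Here $\theta$ acts entrywise and $\theta(0)=0$.*

**Proof.** Write $\Gamma=\mu_N\times\Gamma_0$ with $\Gamma_0$ free. Fix $w\in W$, and for $\gamma\in\Gamma_0$ put
$$c_\gamma=\sum_{a_s\in\gamma\mu_N}w_sa_s/\gamma-\sum_{b_s\in\gamma\mu_N}w_sb_s/\gamma .$$
For $r=1+mN\,d!$ with $m\ge0$,
$$\langle w,a^r\rangle-\langle w,b^r\rangle=\sum_\gamma c_\gamma\gamma\,(\gamma^{N\,d!})^m. \tag{1}$$
The numbers $\gamma^{N\,d!}$ are distinct, so all $c_\gamma$ vanish by the Vandermonde determinant. Any $\theta$ fixing $\mu_N$ pointwise therefore gives $\langle w,\theta(a)-\theta(b)\rangle=\sum c_\gamma\theta(\gamma)=0$. For a large prime $\ell$, a suitable homomorphism $\Gamma_0\to\mu_\ell$ makes $\theta$ injective on the given subset. ∎

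**Lemma 3.** *Let $A$ be a finitely generated commutative domain of characteristic zero. Let $S\subseteq A$ be a subring with $A\otimes\mathbb Q$ integral over $S\otimes\mathbb Q$. Let $D$ consist of those $y\in A$ such that any two homomorphisms $A\to\mathbb C$ agreeing on $S$ also agree on $y$. Then each sufficiently large prime $p$ has a power $q$ such that $y^q\in S+pA$ for all $y\in D$.*

**Proof.** For some integer $N\ge1$, the ring $A[1/N]$ is finite over $S[1/N]$, which is then Noetherian by the Artin–Tate lemma. Choose $y_1,\dots,y_k\in D$ generating $D[1/N]$ as an $S[1/N]$-module.

By the Nullstellensatz, each $y_j\otimes1-1\otimes y_j$ is nilpotent in $(A\otimes_SA)\otimes\mathbb Q$. Enlarge $N$ so that these elements are nilpotent in $(A\otimes_SA)[1/N]$. Fix $p\nmid N$, and let $\bar S$ be the image of $S$ in $\bar A=A/pA$. Two homomorphisms from $\bar A$ to a field that agree on $\bar S$ now agree on each $\bar y_j$. Since Frobenius is additive, it suffices to show that each $y=\bar y_j$ has $y^{p^e}\in\bar S$ for some $e$.

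The conductors $I_e=\{s\in\bar S:s\bar S[y^{p^e}]\subseteq\bar S\}$ increase with $e$. Replacing $y$ by a $p$-power of itself, assume they all equal $I$. Suppose $I\ne\bar S$, and localize at a prime $\mathfrak p$ minimal over $I$. The ring $E=\bar S[y]_{\mathfrak p}/I_{\mathfrak p}$ is Artinian.

By integrality, homomorphisms from $\bar S[y]$ to an algebraically closed field extend to $\bar A$, so they are determined by their restrictions to $\bar S$. Hence $E$ is local, with residue field purely inseparable over that of $\mathfrak p$. Thus some $y^{p^e}-s$, with $s\in\bar S_{\mathfrak p}$, is nilpotent in $E$. Taking a further $p$-power gives $y^{p^{e'}}\in\bar S_{\mathfrak p}$. Then $I_{e'}\not\subseteq\mathfrak p$, a contradiction. ∎

**Proof of Theorem 1.** Let $A$ be the ring spanned over $\mathbb Z$ by the monomials $\mathbf X^sT^L$ with $L\ge0$ and $s\in B_L$. It is graded by $L$ and generated in degree one. Call $wT^L\in A$ *realizable* if $wR_l\subseteq R_{l+L}$ for every $l$ and every number of input channels. Realizable elements are closed under products, and under integer combinations in a fixed degree.

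*Dilates.* For $w\in W$ and admissible $r$, the element $g_{w,r}=w^{(r)}T^r$ is realizable. This is immediate for $r=1$. It passes from $r$ to $rp$ for any prime $p>d$ by Lemma 1, because $g_{w,r}^p\equiv g_{w,rp}\pmod p$. Let $S$ be the subring generated by the $g_{w,r}$. All its homogeneous elements are realizable.

*Integrality.* A homomorphism $A\to\mathbb C$ is determined by the images $a_s$ of the elements $\mathbf X^sT$. The array $a$ is zero or a wave. Indeed, the monomials with nonzero image form a face of the cone over $B$, on which the homomorphism is a character [20, §3.1]. The image of $g_{w,r}$ is $\langle w,a^r\rangle$.

If all these images vanished for some $a\neq0$, Lemma 2 would produce a blind spot. So $A\otimes\mathbb Q$ modulo the $g_{w,r}$ is finite-dimensional. By the graded Nakayama lemma, $A\otimes\mathbb Q$ is finite over $S\otimes\mathbb Q$.

*Long shifts.* Suppose distinct arrays $a,b$ give the same homomorphism on $S$. Neither is zero, as just shown. Neither is full, since Lemma 2 would produce a collision. Hence $a_0=b_0=0$, so both homomorphisms kill $T$. This proves $TA\subseteq D$.

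Apply Lemma 3 to two large primes, take homogeneous components, and use Lemma 1. We obtain coprime $q_1,q_2$ such that the additive semigroup
$$\Sigma=\{(s,L):\mathbf X^sT^L\text{ is realizable}\}$$
contains $q_k\cdot(s,L+1)$ for all $L\ge0$, $s\in B_L$ and $k=1,2$.

*All shifts.* Since $(0,q_1),(0,q_2)\in\Sigma$, we have $(0,L)\in\Sigma$ for all large $L$. Every $s\in\mathbb Z^2$ can be written $q_1s_1+q_2s_2$, so $(s,L)\in\Sigma$ for all large $L$. Choose $c_1$ such that this holds whenever $\|s\|_\infty<q_1$ and $L\ge c_1$, and put $c=c_1+2q_1$.

Any $s\in B_L$ can be written $q_1s'+s''$, where $s'\in B_{L'}$, $L'=\lceil L/q_1\rceil$ and $\|s''\|_\infty<q_1$. Then
$$(s,L+c)=q_1\cdot(s',L'+1)+\big(s'',\,L+c-q_1(L'+1)\big)\in\Sigma .$$
So $R_{L+c}$ contains $\mathbf X^sR_0$ for every $s\in B_L$, and hence every function of $x|_{B_L}$. Property 1 completes the proof. ∎

### A.3. Proof of Theorem 2

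**Part 1.** Identify $B$ with $\mathbb F_3^2$. We first find $g\ne I$ in $GL_2(\mathbb F_3)$ with $w\circ g=w$. On the two nonzero points of each of the four lines through $0$, the kernel is positive, negative or mixed. Let $j$ be the number of mixed lines.

The group preserves the central entry and the number of lines of each type. For $j=0,1,3,4$, the orbit of $w$ therefore has at most $6,24,32,16$ elements, respectively. Since $|GL_2(\mathbb F_3)|=48$, the stabilizer is nontrivial. For $j=2$, let $g$ swap the positive points $s,s'$ of the mixed lines. It preserves the other two lines, which are spanned by $s\pm s'$, and so it preserves $w$.

This $g$ also preserves $J$ and $\delta$. On inputs with period three in both directions, every layer thus commutes with $x\mapsto x\circ g$. So no network computes $x\mapsto x(s)$ when $gs\ne s$.

**Part 2.** We have $u=\delta+Q+P$ and $v=\delta+Q-P$, where
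$$P=X+Y,\qquad Q=X^{-1}-Y^{-1}+(X-X^{-1})(Y-Y^{-1}).$$
It suffices to test $\{\delta,P,Q\}$.

Full waves are detected by $\delta$, corner waves by $Q$, and waves on the top or right edge by $P$. On the left and bottom edges, $Q$ gives nonzero multiples of $1-\beta+\beta^{-1}$ and $-1-\alpha+\alpha^{-1}$. These have real parts $1$ and $-1$. So there is no blind spot.

In a collision, $\delta$ forces both waves to be full with the same $t$. Their ratios satisfy $\alpha+\beta=\alpha'+\beta'$.

If this sum is nonzero, it determines the unordered pair of unit complex numbers. Then $(\alpha',\beta')=(\beta,\alpha)$ with $\alpha\ne\beta$. But $Q(\alpha,\beta)-Q(\beta,\alpha)=2(\alpha^{-1}-\beta^{-1})\ne0$.

If the sum is zero, use $Q(\alpha,-\alpha)=2\bar\alpha+4(\operatorname{Im}\alpha)^2$. The imaginary part determines $\operatorname{Im}\alpha$, and the real part then determines $\alpha$. So the waves coincide, and there is no collision. ∎

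### A.4. Counting Collisions

From now on $K\ge5$. Scale each pair $(a,b)$ so that $a_0=1$. It is then described by the face of $b$ and five roots of unity $(\alpha,\beta,t',\alpha',\beta')$. Its *level* is the largest order of the four ratios. Euler's function $\varphi$ satisfies $\varphi(N)\ge\sqrt{N/2}$ and $N/\varphi(N)\le1+\log_2N$.

**Lemma 4.** *There is an absolute constant $\kappa\ge1$ such that any $W$ with a collision of level greater than $K$ has one of level in $(K,K^\kappa]$.*

**Proof.** Among collisions of level greater than $K$, choose one whose five parameters generate a group of least order $N$. Write them as $\zeta_N^{e_i}$, where $\zeta_N=\exp(2\pi\sqrt{-1}/N)$. Put $H=\lfloor2KN/\varphi(N)\rfloor+1=O(K\log N)$. Dirichlet's approximation theorem gives integers $1\le m\le H^5$ and $d_i,r_i$ with
$$me_i=Nd_i+r_i,\qquad |r_i|\le N/H.$$
For ratios set to $1$ by convention, take $e_i=d_i=r_i=0$.

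Substitute $\zeta_m^{d_i}\xi^{r_i}$ for the parameters in $\langle w,a-b\rangle$. The result is a Laurent polynomial in $\xi$ over $\mathbb Q(\zeta_m)$, whose exponents span at most $2KN/H<\varphi(N)$. It vanishes at $\zeta_{mN}$, which has degree $\varphi(mN)/\varphi(m)\ge\varphi(N)$ over that field. So it vanishes identically.

Let $\ell>K$ be the least prime dividing neither $m$ nor any nonzero $r_i$ or $r_i-r_j$. At most $O(K+\log N)$ primes are excluded, so $\ell\le(K\log N)^{O(1)}$. Now set $\xi=\zeta_\ell$. Each parameter, and each quotient of two parameters, either keeps its original value or acquires an order divisible by $\ell$. The new waves are therefore distinct and form a collision of level greater than $K$.

By minimality, $N\le m\ell\le(K\log N)^{O(1)}$. Hence $N\le K^{O(1)}$. ∎

We use Erdős's bound [19]: a sum of $m$ nonzero real numbers with independent uniform signs takes any given value with probability at most $\binom{m}{\lfloor m/2\rfloor}2^{-m}\le\min(1/2,m^{-1/2})$.

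**Lemma 5.** *Let $a\ne b$ be cyclotomic waves, with $a$ full, and let $M$ be the level of the pair. For a uniform codeword $w$,*
$$\Pr[\langle w,a-b\rangle=0]\le\frac{10}K\,2^{-\min(K-3,\varphi(M))/4}.$$

**Proof.** Put $z=a-b$. A full wave is determined by any $2\times2$ block, and other waves vanish in the interior of $B$. So every interior $2\times2$ block contains a nonzero entry of $z$. Hence $z$ has at least $((K-3)/2)^2\ge K^2/25$ nonzero entries.

Let $V$ be the rational span of the entries of $z$, and let $\rho=\dim V$. Choose a ratio $\gamma$ of order $M$, taking it from $a$ if possible. There is a horizontal or vertical segment of at least $K-2$ entries on which
$$z_i=c\gamma^i-c'\gamma'^{\,i},\qquad c\neq0,$$
and $z$ is not identically zero. If $\gamma$ belongs to a full wave, take the interior segment through a nonzero interior entry. Otherwise take the edge supporting $b$, where $\gamma'\ne\gamma$.

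If $c'=0$ or $\gamma'=\gamma$, the segment is a nonzero geometric progression with ratio $\gamma$. Otherwise the terms $z_{i+1}-\gamma'z_i=c(\gamma-\gamma')\gamma^i$ form such a progression inside $V+\gamma'V$. In both cases $\rho\ge\frac12\min(K-3,\varphi(M))$.

Choose $\rho$ entries of $z$ forming a basis of $V$. Some coordinate in this basis is nonzero on at least $K^2/(25\rho)$ entries. That coordinate of $\langle w,z\rangle$ vanishes with probability at most $5\sqrt\rho/K$. This event does not involve the signs at the other $\rho-1$ basis entries. Once all remaining signs are fixed, the other coordinates determine these $\rho-1$ signs. The probability is thus at most $2^{1-\rho}\cdot5\sqrt\rho/K\le(10/K)2^{-\rho/2}$. ∎

**Lemma 6.** *Fix $m\ge1$. The probability that $m$ independent uniform $\pm1$ polynomials of degree $K-1$ vanish at a common root of unity is $O(K^{-m})$.*

**Proof.** Since $K$ is odd, $\pm1$ are never roots. Consider primitive $M$-th roots, for which we may assume $2\le\varphi(M)\le K-1$. They are conjugate, so they all define the same event.

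Sum the coefficients of one polynomial over each residue class modulo $M$. Vanishing determines the first $\varphi(M)$ class sums from the others. Each of these sums has at least $\max(1,K/(2M))$ terms. Bound two of their point probabilities by $\sqrt{2M/K}$ and the rest by $1/2$. This gives $8M2^{-\varphi(M)}/K$. Raise this to the power $m$ and sum over $M$. ∎

**Proof of Theorem 3, part 1.** Corner waves are never blind spots. Blind spots on edges have probability $O(K^{-n})$ by Lemma 6. A full blind spot $a$ gives the collision $(a,-a)$. By Lemma 4, it remains to treat collisions of level at most $K^\kappa$.

Call a pair *reduced* if $t'$ lies in the field generated by its ratios. A collision with $Ua\neq0$ is reduced, because $t'=\langle w,a\rangle/\langle w,b/t'\rangle$ for some $w\in U$. A collision with $Ua=0$ can be replaced by the reduced collision $(a,-a)$ without raising the level.

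At level $M$ there are nine faces and at most $M^8$ choices of ratios. The field of these ratios contains at most $2M^4$ roots of unity. By Lemma 5, the probability of a reduced collision with level in $(M_0,K^\kappa]$ is at most
$$\Big(\frac{10}K\Big)^n\sum_{M_0<M\le K^\kappa}18M^{12}\,2^{-\min(K-3,\varphi(M))/4}\le\frac{\varepsilon(M_0)+o(1)}{K^n}, \tag{2}$$
where $\varepsilon(M_0)$ is finite and tends to $0$ as $M_0\to\infty$. Taking $M_0=0$ finishes the proof. ∎

### A.5. The Exact Constant

Let $W=U\cup\{\delta\}$. Its scaled collisions are pairs of distinct characters of finite order, and all are reduced. We first show that some failures of the test are harmless.

**Lemma 7.** *The set $W$ is complete if both of the following hold.*

1. *On no side of $B$ do the two outermost rows or columns of all codewords, read as polynomials, vanish at a common root of unity.*
2. *There is no collision, or the only colliding pair is $\{\chi,\bar\chi\}$ for one character $\chi$ of order six.*

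**Proof.** Since $\delta\in W$, the algebras $R_l$ increase. Let $R$ be their union and put $A=\mathbb Z[X^{\pm1},Y^{\pm1}]$. By Lemma 1, the ring $\mathcal S=\{w\in A:wR\subseteq R\}$ contains the ring $S$ generated by the admissible dilates of the codewords.

*Integrality.* It suffices to show that $X,Y$ are units in every valuation ring $O$ of $\mathbb Q(X,Y)$ containing $S\otimes\mathbb Q$. Suppose they are not. The primes of $O$ form a finite chain. Let $\mathfrak p$ be the largest one for which $X,Y$ are units in $O_{\mathfrak p}$.

The next prime in the chain defines a non-archimedean absolute value on the residue field of $\mathfrak p$, which has characteristic zero. The residues $\alpha,\beta$ of $X,Y$ do not both have absolute value one. However, for $a_{(i,j)}=\alpha^i\beta^j$, we have $|\langle w,a^r\rangle|\le1$ for all $w\in U$ and admissible $r$.

Use identity (1) in this field, with $b=0$. Inverting a Vandermonde matrix expresses each term on its right as a fixed linear combination of the left sides at $m,m+1,\dots$. Each term is therefore bounded in $m$, so $c_\gamma=0$ whenever $|\gamma|>1$.

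If neither $|\alpha|$ nor $|\beta|$ is one, a unique corner maximizes $|a_s|$. Its $c_\gamma$ is a single nonzero term, which is impossible. So by symmetry assume $|\alpha|=1<|\beta|$. Each $c_\gamma$ then involves only one row. If $\alpha$ is not a root of unity, it again involves a single entry. If $\alpha$ is a root of unity, all rows with $j>0$ vanish at $\alpha$, contrary to condition 1.

*Shifts.* Lemma 3 now applies. By Lemma 2, two distinct complex characters agreeing on $S$ must form the pair $\{\chi,\bar\chi\}$. Indeed, a ratio of infinite order would produce collisions of arbitrarily large level.

If there is no collision, then $D=A$. Lemmas 3 and 1 give $\mathbf X^{q_1s},\mathbf X^{q_2s}\in\mathcal S$ for all $s$, with $q_1,q_2$ coprime. So $\mathcal S$ contains all shifts, and $W$ is complete.

Otherwise, $D$ contains every $w$ with $\sum_sw_s\operatorname{Im}\chi(s)=0$. Take $q_1,q_2$ coprime to each other and to six. The same argument shows that $\mathcal S$ contains

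- $\mathbf X^s$ for all $s\in\Lambda=\chi^{-1}(\{\pm1\})$, and
- $\mathbf X^{q_ks}\mp\mathbf X^{q_ks'}$ whenever $\operatorname{Im}\chi(s)=\pm\operatorname{Im}\chi(s')$.

*Separation.* Write $x\equiv y$ if all $f\in R$ agree on the inputs $x,y$. For such a pair and $f\in R$, put
$$z_f(s)=f(x(\cdot+s))-f(y(\cdot+s)).$$
Then $\sum_sw_sz_f(s)=0$ for all $w\in\mathcal S$. Since $\Lambda$ has index three, $\Lambda+q_k\mathbb Z^2=\mathbb Z^2$. Products of the elements listed above thus show that $z_f$ is invariant under $q_k\ker\chi$ for $k=1,2$, and hence under $\ker\chi$. As $q_k\equiv\pm1\pmod6$, the same elements show that $z_f$ is a multiple of $\operatorname{Im}\chi$.

Choose $e$ with $\chi(e)=\zeta_6$, and write $x_k=x(\cdot+ke)$ and $y_k=y(\cdot+ke)$. We have $z_f(e)=z_f(2e)=-z_f(4e)$. Functions in $R$ can take arbitrary values on finitely many equivalence classes. So in the free abelian group on the classes,
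$$[x_1]-[y_1]=[x_2]-[y_2]=[y_4]-[x_4]\qquad\text{whenever }x\equiv y. \tag{3}$$

Suppose $x_1\not\equiv y_1$. Then (3) gives $x_1\equiv x_2$ and $y_1\equiv x_4$. Applying (3) to the equivalent pair $(x_1,x_2)$ gives $[x_2]-[x_3]=[x_3]-[x_4]$, so $x_2\equiv x_4$. Hence $x_1\equiv y_1$, a contradiction.

Thus $z_f(e)=0$, and $z_f$ vanishes identically. Taking $f\in R_0$ gives $x=y$. So $R$ is a unital algebra of locally constant functions that separates the points of the compact input space. By compactness it contains the indicator of every clopen set, and hence every function of finitely many pixels. ∎

**Proof of Theorem 3, part 2.** Condition 1 of Lemma 7 fails with probability $O(K^{-2n})$ by Lemma 6. Fix $M_0\ge6$. By Lemma 4 and (2), collisions of level above $M_0$ have probability at most $(\varepsilon(M_0)+o(1))K^{-n}$. Finitely many pairs $\{\chi,\psi\}$ remain.

Suppose a codeword must satisfy two linearly independent rational equations with fixed periodic coefficients. These determine its sums over two residue classes from the other class sums. Each class has $\Theta(K^2)$ entries, so the probability is $O(K^{-2})$. We may therefore discard, at cost $O(K^{-2n})$, every pair for which the values of $\chi-\psi$ span more than one dimension over $\mathbb Q$. Distinct unordered pairs have non-proportional differences, by independence of characters. So we may also discard the event that two pairs collide at once.

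If the span is one-dimensional, every Galois conjugate of $\chi-\psi$ is proportional to it. Hence $\{\chi,\psi\}$ is Galois invariant. Either both characters are real, or $\psi=\bar\chi$ has order $3$, $4$ or $6$.

In each case $\chi-\psi$ is a multiple of a $\{0,\pm1\}$ array. Its support in $B$ is centrally symmetric and omits the origin, so it has even size $m$. One codeword satisfies the equation with probability $\binom m{m/2}2^{-m}\sim\sqrt{2/(\pi m)}$.

| Pair | Number of pairs | $\lim m/K^2$ | Asymptotic probability per codeword |
|---|---|---|---|
| Both real | 6 | $1/2$ | $2/(\sqrt\pi K)$ |
| Order 3 | 4 | $2/3$ | $\sqrt3/(\sqrt\pi K)$ |
| Order 4 | 6 | $1/2$ | $2/(\sqrt\pi K)$ |
| Order 6 | 12 | $2/3$ | $\sqrt3/(\sqrt\pi K)$ |

In the first three rows, for each $k$ either $\chi^k=\psi^k$ or $\{\chi^k,\psi^k\}=\{\chi,\psi\}$. Such a collision makes $W$ incomplete by Property 2. A lone collision in the last row is harmless by Lemma 7.

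The union of the sixteen harmful events has probability
$$\frac{12\cdot2^n+4\cdot3^{n/2}+o(1)}{(\sqrt\pi K)^n}.$$
Letting $K\to\infty$ and then $M_0\to\infty$ proves part 2. Finally, $U$ is incomplete whenever $U\cup\{\delta\}$ is. Together with part 1 and Theorem 1, this gives the order $\Theta(K^{-n})$. ∎
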